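# On the Multilevel Extended Row-Action Method with a Scaling-Independent Convergence Bound and the Cost of Inconsistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum weighted residual rule makes the Kaczmarz method insensitive to the row scaling of a consistent system. We first show that the usual extended Kaczmarz iteration loses this property, whichever indices are selected. We then group the rows by length into $L$ levels and attach one auxiliary vector to each level. The resulting deterministic method acts on single rows and columns, needs no factorization, and converges linearly to the minimum-norm least-squares solution. Its convergence factor is bounded away from one uniformly over all row scalings, in terms of the dimensions and the Stewart–Todd constant of the row-normalized matrix. A variant is also uniform over known column scalings, with the error measured in the scaled variables. Finally, we determine the cost of inconsistency for deterministic algorithms that use only matrix–vector products. If the condition number of the level splitting is bounded by a sufficiently large constant and the dimensions are unrestricted, accuracy $\varepsilon$ costs $\Theta(L\log(1/\varepsilon))$ products, against $O(\log(1/\varepsilon))$ for consistent systems.**

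***Index Terms*—row-action, extended method, orthogonal decomposition, stiff least squares, complexity.**

## I. Introduction

LEAST-SQUARES problems whose equations have very different sizes occur in weighted data fitting, electrical networks, penalty methods, and interior-point methods [1]. Such problems are called stiff. We consider $A\in\mathbb R^{m\times n}$ without zero rows or columns and $b\in\mathbb R^m$, and we seek $x^*=A^\dagger b$. We write $b_N=b-Ax^*$.

For a consistent system, the sizes of the equations do not matter. Scaling a row changes neither its hyperplane nor the maximum weighted residual rule, which selects the farthest hyperplane [2], [3]. For an inconsistent system, the sizes help determine $x^*$ and cannot be normalized away. The standard row-action approach is then Popa's extended Kaczmarz method [4]. In the form developed by Zouzias and Freris [5] and Du [6], it starts from $x^{(0)}=0$, $z^{(0)}=b$ and computes

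$$
\begin{cases}
z^{(k+1)}=z^{(k)}-\dfrac{A_j^Tz^{(k)}}{\|A_j\|^2}A_j,\\[2mm]
x^{(k+1)}=x^{(k)}+\dfrac{b_i-z_i^{(k+1)}-a_i^Tx^{(k)}}{\|a_i\|^2}a_i,
\end{cases}\tag{1}
$$

where $a_i^T$ is a row and $A_j$ is a column of $A$.

Much subsequent work concerns the choice of $i$ and $j$. Petra and Popa [7] used maximal residuals. Zhao, Wu, and Liu [8] used maximum weighted residuals in both steps, obtaining the Maximum Weighted Residual Extended Kaczmarz (MWREK) method. Their weights cancel the column norms in the first step and the row norms in the second. The first step, however, still depends on the row norms. This raises the question of whether an extended method can converge at a rate that no scaling can spoil.

The problem itself is no obstacle, since Stewart [9] and Todd [10] proved that the weighted least-squares solution is bounded uniformly in the weights. Hough and Vavasis [11] gave a direct method with weight-independent accuracy. Monteiro, O'Neal, and Tsuchiya [12] proved a weight-independent bound for a preconditioner built from a maximum weight basis. For general matrices, both approaches require factorizations.

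The closest earlier work is that of Bobrovnikova and Vavasis [13]. For weights in $L$ layers, they apply MINRES to an enlarged system of order $(1+L(L-1)/2)n$. Their analysis concerns the attainable accuracy rather than the iteration count. Among row-action methods, Ke and Luo [14] recently treated consistent, nearly singular systems with one small parameter.

This paper answers the question with three results.

1. No index selection makes (1) uniform over row scalings (Theorem 1).
2. A multilevel extension converges linearly with a bound that is uniform over all row scalings, for matrices of any rank (Theorem 4). A variant also covers known column scalings (Theorem 5).
3. The extension uses $L+1$ copies of the matrix, and this order is optimal for deterministic algorithms based on matrix–vector products, even in exact arithmetic (Theorem 6).

The use of layers comes from Vavasis and Ye [15] and from [13]. For $L=1$, our extension is the classical augmented system, to which Bai and Wu [16] applied a greedy Kaczmarz method. To our knowledge, the multilevel system, its condition bound independent of both the weights and $L$, and the matching lower bound are new.

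Section II examines (1) and constructs a multilevel orthogonal decomposition. Section III gives the new method and its analysis. Section IV proves the complexity result, and Section V concludes.

All norms are Euclidean or spectral, except the Frobenius norm $\|\cdot\|_F$. The range and null space of $M$ are $\mathcal R(M)$ and $\mathcal N(M)$. The matrix $M[S]$ is $M$ with its rows outside $S$ replaced by zero. Dividing the $i$th equation by $\|a_i\|$ gives $\widehat A$ and $\widehat b$.

A *level splitting* of $A$ is a partition of the row indices into nonempty sets $I_1,\dots,I_L$, together with weights $w_l>0$ such that $w_{l+1}\le w_l/2$ and $\|B\|\le1$. Here $B$ and the other parameters are defined in Table I, and $l_i$ denotes the level of row $i$. Since $C_L=B$, the condition number $\chi$ of the splitting is at least one.

**TABLE I.** Parameters of a level splitting.

| Symbol | Definition | Symbol | Definition |
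|---|---|---|---|
| $W$ | $\mathrm{diag}(w_{l_1},\dots,w_{l_m})$ | $r$ | $\mathrm{rank}(A)$ |
| $B,\ c$ | $W^{-1}A,\ W^{-1}b$ | $\chi$ | $\max\{\Vert A^\dagger W\Vert,\ \max_l\Vert C_l^\dagger\Vert\}$ |
| $J_l$ | $I_1\cup\dots\cup I_l$, with $J_0=\emptyset$ | $\theta$ | $2m+(L+1)r$ |
| $C_l$ | $B[J_l]$ | $\gamma$ | $(12\theta\chi^6)^{-1/2}$ |

## II. A Multilevel Orthogonal Decomposition

We begin by showing that (1) fails to be uniform on a very large class of matrices.

**Theorem 1:** Let $\widehat A$ have unit rows and full column rank, and let its first row have at least two nonzero entries. There exist a unit vector $x^*$ and a constant $\alpha$, both depending only on $\widehat A$, with the following property. For every $w\ge1$, $A=\mathrm{diag}(w,1,\dots,1)\widehat A$, $b\in Ax^*+\mathcal N(A^T)$, and every sequence of indices, iteration (1) satisfies

$$\|x^{(k)}-x^*\|\ge1-\alpha k/w .$$

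*Proof.* Let $S$ be the support of the first row. We require $(\widehat Ax^*)_1=0$ and $\widehat A_j^T\widehat Ax^*=0$ for $j\notin S$. These are at most $n-1$ homogeneous equations, so a unit solution exists.

Then $A_j^Tb=\widehat A_j^T\widehat Ax^*$ and $\|A_j\|\ge w|\widehat A_{1j}|$. Hence

$$\frac{|A_j^Tb|}{\|A_j\|}\le\frac{\alpha}{w}\quad\text{for all } j,\qquad \alpha=\frac{\|\widehat A\|^2}{\min_{j\in S}|\widehat A_{1j}|}.$$

Projecting onto a hyperplane at distance $d$ from the origin increases the squared norm by at most $d^2$. The sequence $b-z^{(k)}$ starts at zero and is projected onto hyperplanes $\{u:A_j^Tu=A_j^Tb\}$. Thus $\|b-z^{(k)}\|^2\le k\alpha^2/w^2$.

Since $\|a_i\|\ge1$, the same observation gives

$$\|x^{(k)}\|^2\le\sum_{t=1}^k\|b-z^{(t)}\|^2\le k^2\alpha^2/w^2 .$$

The triangle inequality finishes the proof. □

Every matrix has a level splitting that can be read off its row norms. Group the rows by the integer $e_i=\lceil\log_2\|a_i\|\rceil$, in decreasing order, and set $w_{l_i}=\nu2^{e_i}$. Here $\nu$ is any upper bound for $\|\widehat A\|$, for example $\sqrt m$. We call this the *dyadic splitting*. It has $L\le m$ and

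$$B=\nu^{-1}\Omega\widehat A,\qquad c=\nu^{-1}\Omega\widehat b,\tag{2}$$

where $\Omega$ is diagonal with entries in $(1/2,1]$. The number $L$ counts only the orders of magnitude that occur, regardless of the gaps between them.

Define the Stewart–Todd constant by $\chi_*(M)=\max_S\|M[S]^\dagger\|$. We use the following identity [17]. If $M$ has full column rank $n$ and $W$ is positive diagonal, then $(WM)^\dagger W$ is a convex combination of the matrices $M[S]^\dagger$, where $S$ runs over the sets of $n$ independent rows.

**Lemma 1:** (a) The dyadic splitting satisfies $\chi\le2\nu\chi_*(\widehat A)$ and $\|c\|\le\|\widehat b\|$.

(b) For any level splitting, if a set $S$ of $r$ independent rows satisfies $J_{l-1}\subseteq S\subseteq J_l$ for some $l$, then $\chi\le3\|B[S]^\dagger\|^2$.

*Proof.* (a) Apply the identity to $B$ restricted to $\mathcal R(B^T)$, written in an orthonormal basis of that space. This gives $\|A^\dagger W\|\le\chi_*(B)$, and hence $\chi\le\chi_*(B)$. The claims follow from (2) and $\nu\ge1$.

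(b) Put $s=\|B[S]^\dagger\|\ge1$. Each of $C_1,\dots,C_L$ arises from $B[S]$ by deleting some of its independent rows or by adding rows from its row space. Neither operation increases the norm of the pseudoinverse.

Next, $x=A^\dagger Wg$ minimizes $\|W(g-Bx)\|$. The residual of the competitor $B[S]^\dagger g$ vanishes on $S$ and has norm at most $(1+s)\|g\|$. The weights are at least $w_l$ on $S$ and at most $w_l$ elsewhere. Therefore the part of $g-Bx$ on $S$ has norm at most $(1+s)\|g\|$.

As $x\in\mathcal R(B[S]^T)$, we obtain $\|x\|\le s(2+s)\|g\|\le3s^2\|g\|$. □

Part (a) is uniform over all scalings, although $\chi_*$ can be very large. Part (b) shows that a single submatrix controls $\chi$ when the $r$ longest rows are independent.

We now decompose the residual by levels. Let $\mathcal Y$ be the space of tuples $y=(y_1,\dots,y_L)$ in which $y_l\in\mathbb R^m$ vanishes outside $J_l$. Define $T:\mathcal Y\to\mathbb R^m$ by

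$$Ty=W^{-2}\sum_{l=1}^Lw_l^2y_l,\qquad\text{that is,}\qquad (Ty)_i=\sum_{l\ge l_i}t_{il}\,y_{l,i},\quad t_{il}=\frac{w_l^2}{w_{l_i}^2}.$$

The rows of $T$ have disjoint supports, and $t_{il}\le4^{-(l-l_i)}$. Hence

$$\|T\|^2=\max_i\sum_{l\ge l_i}t_{il}^2\le\frac{16}{15}.\tag{3}$$

The next theorem applies in particular to $z=W^{-1}b_N$. Inequality (4) in its proof is a lifting bound of the kind used in [18].

**Theorem 2:** If $B^TW^2z=0$, then there is $y\in\mathcal Y$ such that

$$z=Ty,\qquad C_l^Ty_l=0\quad(1\le l\le L),\qquad\|y\|^2\le\tfrac{16}{15}\chi^2\|z\|^2 .$$

*Proof.* Let $\Pi_l$ be the orthogonal projector onto the space $\mathcal N_l$ of vectors in $\mathcal N(B^T)$ that are supported in $J_l$. These spaces increase from $\mathcal N_0=\{0\}$ to $\mathcal N_L=\mathcal N(B^T)$. Put

$$u=W^2z,\qquad y_l=w_l^{-2}(\Pi_l-\Pi_{l-1})u .$$

Then $y_l\in\mathcal N_l$, so $C_l^Ty_l=0$. The sum defining $Ty$ telescopes to $z$.

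Fix $l$ and split $u=u'+u''$, where $u'$ is the part supported in $J_{l-1}$. We claim that

$$\|u-\Pi_{l-1}u\|\le\chi\|u''\|.\tag{4}$$

This is clear for $l=1$. Otherwise, let $C=C_{l-1}$ and $C'=B-C$. For $h\in\mathcal R(C)$,

$$\|h\|^2+\|C'C^\dagger h\|^2=\|BC^\dagger h\|^2\le\chi^2\|h\|^2 ,$$

so $\|C'C^\dagger\|^2\le\chi^2-1$.

The equation $C^Tu'=-C'^Tu''$ gives $CC^\dagger u'=-(C'C^\dagger)^Tu''$. Since $u'-CC^\dagger u'\in\mathcal N_{l-1}$,

$$\|u-\Pi_{l-1}u\|^2\le\|CC^\dagger u'\|^2+\|u''\|^2\le\chi^2\|u''\|^2 .$$

This proves (4).

Finally, $(\Pi_l-\Pi_{l-1})u=\Pi_l(u-\Pi_{l-1}u)$. Summing the squares of the bounds (4), divided by $w_l^4$, yields

$$\|y\|^2\le\chi^2\sum_{i=1}^mz_i^2\sum_{l\le l_i}\left(\frac{w_{l_i}}{w_l}\right)^4\le\frac{16}{15}\chi^2\|z\|^2 .\qquad\square$$

## III. The Multilevel Maximum Weighted Residual Extended Kaczmarz Method

Theorem 2 suggests replacing the single auxiliary vector in (1) by $y_1,\dots,y_L$. We consider the system

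$$Bx+Ty=c,\qquad C_l^Ty_l=0\quad(1\le l\le L),\tag{5}$$

and write it as $Kv=f$, with $v=(x,y)\in\mathbb R^n\times\mathcal Y$ and $f=(c,0)$.

**Theorem 3:** For every level splitting, system (5) is consistent, and the $x$-part of $v^*=K^\dagger f$ is $x^*$. Moreover,

$$\|K\|\le2,\qquad\|K\|_F^2\le\theta,\qquad\|K^\dagger\|^2\le12\chi^6,\qquad\|v^*\|^2\le6\chi^4\|c\|^2.\tag{6}$$

*Proof.* By (3) and the Cauchy–Schwarz inequality,

$$\|Kv\|^2\le\tfrac{31}{15}\|v\|^2+\|y\|^2\le4\|v\|^2 .$$

The matrices $B,C_1,\dots,C_L$ have norm at most one and rank at most $r$. Together with (3), this gives $\|K\|_F^2\le\theta$.

For $g\in\mathbb R^m$, put $x=A^\dagger Wg$ and $z=g-Bx$. Then

$$B^TW^2z=A^T(Wg-AA^\dagger Wg)=0,\qquad \|z\|\le2\chi\|g\| .$$

Theorem 2 therefore supplies $y$ such that

$$K(x,y)=(g,0),\qquad\|x\|^2+\|y\|^2\le\left(\chi^2+\tfrac{64}{15}\chi^4\right)\|g\|^2\le\tfrac{79}{15}\chi^4\|g\|^2.\tag{7}$$

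Taking $g=c$ proves consistency and the bound on $v^*$.

Every solution of (5) satisfies

$$A^T(b-Ax)=B^TW^2Ty=\sum_lw_l^2C_l^Ty_l=0 .$$

In addition, $v^*\in\mathcal R(K^T)$, so its $x$-part lies in $\mathcal R(B^T)=\mathcal R(A^T)$. That part is therefore $x^*$.

It remains to bound $K^\dagger$. Let $(h_0,h_1,\dots,h_L)$ be a unit vector in $\mathcal R(K)$, so that $h_l\in\mathcal R(C_l^T)$ for $l\ge1$. Put $u_l=(C_l^T)^\dagger h_l$ and $g=h_0-Tu$. Then $u\in\mathcal Y$ and

$$\|u\|\le\chi,\qquad \|g\|^2\le1+\tfrac{16}{15}\chi^2\le\tfrac{31}{15}\chi^2 .$$

Choose $(x,y)$ as in (7). Then $K(x,y+u)=(h_0,\dots,h_L)$. Since $u_l\in\mathcal R(C_l)$ is orthogonal to $y_l$,

$$\|(x,y+u)\|^2\le\tfrac{79}{15}\cdot\tfrac{31}{15}\chi^6+\chi^2\le12\chi^6 .\qquad\square$$

We apply the maximum weighted residual rule to (5). Let $\beta_i^T$ be the $i$th row of $B$, and let $C_{l,j}$ be the $j$th column of $C_l$. Define

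$$\delta_i=c_i-\beta_i^Tx-(Ty)_i,\qquad\tau_i=\|\beta_i\|^2+\sum_{l\ge l_i}t_{il}^2,$$

$$\varphi_i=\frac{\delta_i^2}{\tau_i},\qquad\psi_{lj}=\frac{(C_{l,j}^Ty_l)^2}{\|C_{l,j}\|^2},$$

where zero columns $C_{l,j}$ are omitted. Algorithm 1 states the resulting Multilevel MWREK (ML-MWREK) method.

---

**Algorithm 1** The ML-MWREK method.

**Input:** $A$, $b$, a level splitting, and an iteration limit $k_{\max}$.

**Output:** $x$.

1. Set $x=0$ and $y_1=\dots=y_L=0$.
2. **for** $k=0,1,\dots,k_{\max}-1$ **do**
3. &emsp; choose $i$ maximizing $\varphi_i$ and $(l,j)$ maximizing $\psi_{lj}$;
4. &emsp; **if** $\psi_{lj}>\varphi_i$, set $y_l\leftarrow y_l-\dfrac{C_{l,j}^Ty_l}{\|C_{l,j}\|^2}C_{l,j}$;
5. &emsp; **else** put $\omega=\delta_i/\tau_i$, and set $x\leftarrow x+\omega\beta_i$ and $y_{l',i}\leftarrow y_{l',i}+\omega t_{il'}$ for all $l'\ge l_i$;
6. **endfor**

---

**Theorem 4:** For every level splitting, the iterates of Algorithm 1 satisfy

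$$\|x^{(k)}-x^*\|^2\le6\chi^4\left(1-\frac1{12\theta\chi^6}\right)^k\|c\|^2.\tag{8}$$

For the dyadic splitting with $\nu=\sqrt m$, one may replace $\chi$ by $2\sqrt m\,\chi_*(\widehat A)$, $\theta$ by $2m+(m+1)r$, and $c$ by $\widehat b$. The resulting bound is unchanged by any positive scaling of the equations.

Suppose instead that each step selects a hyperplane whose distance is within $\eta$ of the largest, and computes the projection with an error of norm at most $\eta$. Then

$$\|x^{(k)}-x^*\|\le\sqrt6\,\chi^2(1-\gamma^2/8)^k\|c\|+3k\eta.\tag{9}$$

*Proof.* Each exact step projects $v^{(k)}$ onto the farthest hyperplane of (5). Let $d_k$ be the norm of the component of $v^{(k)}-v^*$ in $\mathcal R(K^T)$, and let $\mu_k$ be the largest distance to a hyperplane. As in [3],

$$\frac{d_k^2}{\|K^\dagger\|^2}\le\|Kv^{(k)}-f\|^2\le\|K\|_F^2\,\mu_k^2 .$$

By (6), $\mu_k\ge\gamma d_k$.

An exact projection of length $\mu$ lowers $d_k^2$ by $\mu^2$. It leaves the component in $\mathcal N(K)$ unchanged, and that component is initially zero. Since $d_0=\|v^*\|$, we obtain (8). The uniform version follows from Lemma 1(a) and $L\le m$.

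Now consider an inexact step. If $\gamma d_k\ge2\eta$, the selected hyperplane is at distance at least $\gamma d_k/2$. The exact projection onto it then reduces $d_k$ to at most $(1-\gamma^2/8)d_k$. If $\gamma d_k<2\eta$, the projection does not increase $d_k$, and $d_k\le(1-\gamma^2/8)d_k+\eta$. Including the error in the projection, both cases give

$$d_{k+1}\le(1-\gamma^2/8)d_k+2\eta .$$

The component in $\mathcal N(K)$ grows by at most $\eta$ per step. This proves (9). □

Column scaling changes the conditioning and, for a rank-deficient matrix, also the least-squares solution that has minimum norm. Because (6) is uniform in the weights, a limiting argument handles both effects.

Let $A=D_1A_0D_2$, where $A_0$ has unit rows and $D_1,D_2$ are known positive diagonal matrices. Consider the least-squares problem with data

$$A_p=\begin{bmatrix}D_1A_0\\2^{-p}D_2^{-1}\end{bmatrix},\qquad\begin{bmatrix}b\\0\end{bmatrix},$$

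and take its dyadic splitting with $\nu=\sqrt{m+n}$.

For large integers $p$, the last $n$ rows form separate levels that follow all the others. The partition, $B$, and $c$ are then independent of $p$. The only coefficients of (5) that vary are the $t_{il}$ with $i\le m$ and $l$ a level of the last $n$ rows, and these tend to zero. The *two-sided ML-MWREK method* runs Algorithm 1 with these coefficients set to zero, and multiplies the output by $D_2^{-1}$.

**Theorem 5:** Let

$$\bar\chi=2\sqrt{m+n}\;\chi_*\!\left(\begin{bmatrix}A_0\\ I\end{bmatrix}\right),\qquad\bar\theta=2(m+n)+(m+n+1)n .$$

For all positive diagonal $D_1,D_2$ and all $b$, the two-sided method satisfies

$$\|D_2(x^{(k)}-A^\dagger b)\|^2\le6\bar\chi^4\left(1-\frac1{12\bar\theta\bar\chi^6}\right)^k\|D_1^{-1}b\|^2 .$$

*Proof.* Let $K_p$ be the matrix of (5) for $A_p$, and let $K_\infty$ be its limit. By Lemma 1(a), all $K_p$ satisfy (6) with $\bar\chi$ and $\bar\theta$, and $\|c\|\le\|D_1^{-1}b\|$.

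The matrices $K_p^\dagger$ are bounded, and each of their limit points satisfies the four Penrose equations for $K_\infty$. Hence $K_p^\dagger\to K_\infty^\dagger$. Consistency and (6) therefore pass to the limit.

The first block of $K_p^\dagger f$ is $D_2x_p$, where $x_p$ minimizes $\|Ax-b\|^2+4^{-p}\|x\|^2$. Since $x_p\to A^\dagger b$, the first block of $K_\infty^\dagger f$ is $D_2A^\dagger b$. The proof of (8) now applies to $K_\infty$. □

**Remark 1:** The iterate consists of at most $n+Lm$ numbers. The method needs no rank decisions, singular values, or target accuracy. By (9), the precision required in a step does not depend on $w_1/w_L$, so light rows are resolved even when their weights are far below that precision.

**Remark 2:** Suppose $A$ is a row scaling of a totally unimodular matrix, as in a network with arbitrary conductances. The inverse of a nonsingular square submatrix of a totally unimodular matrix has entries in $\{0,\pm1\}$, so $\chi_*(\widehat A)\le r\sqrt n$. Algorithm 1 then reaches error $\varepsilon\|\widehat b\|$ in $\mathrm{poly}(m,n)\log(2/\varepsilon)$ steps for all conductances.

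## IV. The Cost of Inconsistency

System (5) contains $L+1$ copies of $B$ or its truncations. We now ask whether fewer would suffice.

In this section an algorithm knows the levels, $W$, and $c$. It accesses $B$ only through products $Bu$ and $B^Tu$, with vectors $u$ chosen adaptively. The products are exact, and all other computation and storage are free. If $Ax=b$ is consistent, the weights can be discarded. The conjugate gradient method for $Bx=c$ then reaches error $\varepsilon\|c\|$ in $O(\chi\log(\chi/\varepsilon))$ products.

**Theorem 6:** (a) For every level splitting, a deterministic algorithm using $2(L+1)k$ products finds $\widetilde x$ with

$$\|\widetilde x-x^*\|\le5\chi^2\exp\left(-\frac{2k}{7\chi^3}\right)\|c\| .$$

(b) Let $L\ge2$, $q\ge1$, and $n=3(L-1)+8q$. There are $L$ levels, weights, and a vector $c\ne0$ with the following property. For every deterministic algorithm using at most $q$ products, there is a matrix $B$ with $n$ columns, $\|B\|\le1$, and $\chi\le22$ on which its output satisfies

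$$\|\widetilde x-x^*\|\ge\frac1{40}\,81^{-q/(L-1)}\|c\|.\tag{10}$$

Consequently, fix $\chi_0\ge22$ and consider problems of arbitrary dimensions with $L\ge2$ levels and $\chi\le\chi_0$. For $0<\varepsilon\le1/100$, the deterministic worst-case cost of error $\varepsilon\|c\|$ is $\Theta(L\log(1/\varepsilon))$ products.

*Proof.* For (a), apply conjugate gradients to $KK^Tu=f$ from zero, and put $v=K^Tu$. The standard estimate [19] gives

$$\|v^{(k)}-v^*\|\le2e^{-2k/\kappa}\|v^*\|,\qquad \kappa=\|K\|\,\|K^\dagger\|\le7\chi^3 .$$

A product with $K$ or $K^T$ takes $L+1$ products with $B$ or $B^T$. Part (a) follows from (6).

For (b), we use a resisting oracle in the tradition of Nemirovsky [20], together with a volume estimate. The volume estimate prevents the algorithm from sharing its work among the levels.

*Step 1: The family of problems.* Put

$$p=L-1,\qquad N=p+4q,\qquad\lambda=\tfrac1{45}81^{-q/p},\qquad g=\lambda/4 .$$

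Let $G$ consist of the first $p$ columns of the identity of order $N$. The unknown data are an orthogonal matrix $U$ and a matrix $X$ with $\|X\|\le1/4$, both of order $N$. Set $R=I-U/2$, so that $\|R\|\le3/2$ and $\|R^{-1}\|\le2$.

For $x=(s,s',\xi)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^p$, define

$$Z=\begin{bmatrix}R&0&-G\\-X&R^T&0\\0&0&I\end{bmatrix},\qquad B=\frac13\begin{bmatrix}Z\\ \begin{matrix}0&\frac15G^T&0\end{matrix}\end{bmatrix},\qquad c=\begin{bmatrix}0\\\mathbf 1\end{bmatrix},$$

where $\mathbf 1\in\mathbb R^p$ is the vector of ones. The first $2N$ rows form level 1. For $1\le l\le p$, rows $2N+l$ and $2N+p+l$ form level $l+1$. The weights are given by $w_l^2=g^l$.

We have $\|Z\|\le5/2$, and hence $\|B\|\le1$. If $Zx=(h_1,h_2,h_3)$ is a unit vector, then

$$\xi=h_3,\qquad s=R^{-1}(h_1+Gh_3),\qquad s'=R^{-T}(h_2+Xs).$$

Thus $\|s\|^2\le8$ and $\|s'\|\le\|h_1\|+2\|h_2\|+\|h_3\|\le\sqrt6$. It follows that $\|Z^{-1}\|\le4$ and

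$$B=\frac13\begin{bmatrix}I\\E\end{bmatrix}Z,\qquad E=[E_0\ \ E_1],\qquad\|E\|\le\frac12,\qquad E_1=\frac15G^TR^{-T}XR^{-1}G.\tag{11}$$

*Step 2: The answers.* A product with $B$ or $B^T$ requires one product with $U$ and one with $U^T$. It also requires a product with $X$ or $X^T$, applied to the same vector as $U$. We answer that last product by zero.

To answer the other two, we build orthonormal lists $u_1,u_2,\dots$ and $u'_1,u'_2,\dots$, and commit to $Uu_j=u'_j$.

- If $U$ is applied to a vector outside the span of the first list, we append its normalized orthogonal component to that list. We then append a fresh vector to the second list.
- If $U^T$ is applied to a vector outside the span of the second list, we proceed with the two lists exchanged.

Here a *fresh* vector is a unit vector orthogonal to the columns of $G$ and to everything already in either list, including its own partner. There are at most $2q$ pairs, so $N=p+4q$ leaves enough room.

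Every answer is determined by the lists. When the algorithm stops, let $d\le2q$ be their length, and extend the map $u_j\mapsto u'_j$ to an orthogonal matrix $U$.

*Step 3: The unexplored volume.* Let $P$ be the orthogonal projector onto the span of $u_1,\dots,u_d$. Put

$$Y=(I-P)R^{-1}G,\qquad\Sigma=(Y^TY)^{1/2},$$

and write $\mathrm{vol}(M)=\det(M^TM)^{1/2}$.

The vector $Ru_j=u_j-u'_j/2$ has a component of size at least $1/2$ along the fresh vector of pair $j$. That fresh vector is orthogonal to the columns of $G$ and to $Ru_1,\dots,Ru_{j-1}$. Therefore

$$
\begin{aligned}
2^{-d}&\le\mathrm{vol}[G,Ru_1,\dots,Ru_d]\\
&\le(3/2)^{p+d}\,\mathrm{vol}[R^{-1}G,u_1,\dots,u_d]=(3/2)^{p+d}\det\Sigma .
\end{aligned}
$$

Since $d\le 2q$, this gives

$$(\det\Sigma)^2\ge(4/9)^p\,81^{-q}.\tag{12}$$

*Step 4: Two indistinguishable problems.* Cholesky factorization in the natural and the reversed order gives

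$$\Sigma^2=F_1F_1^T=F_2^TF_2 ,$$

where $F_1$ and $F_2$ are lower triangular with positive diagonals. The matrices $\Sigma^{-1}F_1$ and $F_2\Sigma^{-1}$ are orthogonal, and so is their product $O=\Sigma^{-1}F_1F_2\Sigma^{-1}$.

The matrix $Q=Y\Sigma^{-1}$ has orthonormal columns, and $PQ=0$. Take

$$X=\pm\tfrac14QOQ^T .$$

Then $\|X\|=1/4$ and $XP=X^TP=0$. Both signs thus agree with every answer, and the algorithm returns the same $\widetilde x$ for both.

Since $Q^TR^{-1}G=\Sigma$, formula (11) gives $E_1=\pm F_1F_2/20$, which is lower triangular. Let $\Lambda$ be its diagonal part. By (12), the geometric mean of the absolute diagonal entries is at least $\lambda$. Hence

$$\|\Lambda\mathbf 1\|\ge\lambda\sqrt p.\tag{13}$$

*Step 5: The condition number.* Because $E_1$ is lower triangular, the rows of $\begin{bmatrix}I\\E\end{bmatrix}$ in $J_{l+1}$ involve only the first $2N+l$ columns, for $0\le l\le p$. They also contain the identity on those columns. By (11),

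$$\|C_{l+1}^\dagger\|\le3\|Z^{-1}\|\le12 .$$

Write $W^2=\mathrm{diag}(\Delta_1,\Delta_2)$, where $\Delta_2$ has order $p$, and put $H=\Delta_1^{-1}E^T\Delta_2$. The normal equations give

$$A^\dagger W=3Z^{-1}(I+HE)^{-1}[\,I\ \ H\,].\tag{14}$$

The block formed by the first $2N$ rows of $H$ has norm at most $g/2$. The remaining block is upper triangular with diagonal $\Lambda$, and the entries on its $j$th superdiagonal have modulus at most $g^j/2$. As $g\le1/180$,

$$\left\|H-\begin{bmatrix}0\\\Lambda\end{bmatrix}\right\|\le g,\qquad\|H\|\le\frac23,\qquad\|HE\|\le\frac13.\tag{15}$$

Thus $\|A^\dagger W\|\le12\cdot\frac32\cdot\sqrt{13}/3<22$. For both signs, $\chi\le22$.

*Step 6: The error.* Put $\zeta=Zx^*/3$. Its last block is $\xi^*/3$, and (14) gives $(I+HE)\zeta=H\mathbf 1$. By (13) and (15),

$$\tfrac34(\lambda-g)\sqrt p\le\|\zeta\|\le\sqrt p .$$

Since $\zeta=H(\mathbf 1-E\zeta)$, the first $2N$ entries of $\zeta$ have norm at most $\frac34g\sqrt p$. Consequently,

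$$\|\xi^*\|\ge\tfrac94(\lambda-2g)\sqrt p=\tfrac1{40}81^{-q/p}\|c\| .$$

The substitution $(s,s',\xi)\mapsto(-s,s',-\xi)$ turns the least-squares objective for $X$ into that for $-X$. The two solutions therefore have opposite $\xi$-parts. The common output is at distance at least $\|\xi^*\|$ from one of them, which proves (10).

Solving the bounds in (a) and (b) for the number of products gives the last assertion. □

**Remark 3:** Consider any consistent reformulation with known right-hand side whose minimum-norm solution contains $x^*$. Suppose its condition number, and the ratio of its solution norm to $\|c\|$, are bounded in terms of $\chi$ alone. Then applying its matrix and transpose deterministically must take $\Omega(L)$ products with $B$ or $B^T$ in the worst case. Otherwise, conjugate gradients would contradict (10). This is the sense in which the size of (5) is optimal. Theorem 6 does not assert that Algorithm 1 uses the fewest possible single-row operations.

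## V. Conclusions

The sensitivity of the extended Kaczmarz iteration to row scaling cannot be removed by index selection. Keeping one auxiliary vector for each order of magnitude among the rows does remove it. The maximum weighted residual rule then converges linearly with a bound that is uniform over all row scalings, and a variant also covers known column scalings. For deterministic matrix–vector algorithms at bounded condition number, the worst-case cost of least squares is proportional to the number of levels, however far apart they are.

The powers of $\chi$ in our bounds are not claimed to be optimal. For a well-scaled matrix, the known bounds for (1) can be better than (8), and we report no numerical comparison. The best dependence on $\chi$, and the extension of Theorem 6(b) to randomized algorithms, remain open.
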